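# Task Switching as Navigation among Weight Distributions: Sharp Costs for Noise Injection and Resetting

Claude

*Autonomous unpublished manuscript*

## Abstract

Vastola, Gershman and Rajan model continual learning as the optimal control of a distribution over weights, which pays for its Fisher–Rao speed and its free energy. They study factorized Gaussians and suggest that the form of the injected noise is secondary. We determine how much is gained by leaving that family, at unit learning rate and any fixed discount rate.

Let $K$ be the initial excess free energy. For every loss with a normalizable Gibbs density, we give a closed formula for the optimal cost over all weight distributions, with additive error $O(\log(K+2))$. The optimum is at most $\sqrt{8K}$. If $K\to\infty$ and the initial log-likelihood ratio concentrates, this value is sharp, and every near-optimal learner begins by approximating, in distribution, a reset at a random time.

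For quadratic losses we also price the restrictions. When the minimum moves by $\Delta\to\infty$ standard deviations, the best Gaussian, log-concave and unrestricted learners pay $\sqrt2\,\Delta\log\Delta$, $\Delta\log\Delta$ and $2\Delta$ to leading order. If the Hessian is diagonal and each weight's shift tends to zero, independent noise of any shape is asymptotically no better than none. When the curvature of all $D$ weights changes by a fixed factor, log-concave learners pay order $D$, while a reset pays order $\sqrt D$.

## 1 Introduction

A learner that has settled on one task must often be unsettled before it can learn the next. Practical methods do this by reinitializing units [2] or by perturbing weights [3]. Vastola, Gershman and Rajan [1] give these methods a normative reading. They represent the weights by independent Gaussians, optimize the whole trajectory of means and variances, and find that variance should rise after a task switch. They regard resetting as one mechanism for this rise, and argue that the choice of mechanism matters comparatively little.

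A model whose only noise parameters are variances cannot test this conclusion. What does the same objective prefer when every weight distribution is allowed? Does it ever demand an actual reset? How much does a learner lose by using noise that is independent, Gaussian, or log-concave?

Our answers rest on three observations. First, with the log-likelihood ratio between the old and new tasks held fixed, the unrestricted problem is exactly solvable, and holding it fixed changes the cost only logarithmically. Second, costs add over independent weights, whereas a coordinated learner pays only the square root of the total free energy. Third, a log-concave distribution can move quickly only after becoming wide, and its entropy obeys a sharp speed limit.

Within this objective, the form of the noise can therefore change the order of the cost. We compute the unrestricted optimum up to a logarithmic term (Sec. 3), and show that resets are forced when the log-likelihood ratio is large and concentrated (Sec. 4). We then prove lower bounds for independent noise (Sec. 5) and log-concave noise (Sec. 6), with matching constructions for two basic kinds of quadratic task switch. The appendices contain all proofs.

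## 2 Mathematical formulation: navigation among weight distributions

**The objective.** Let $\mathcal L:\mathbb R^D\to\mathbb R$ be the loss after a task switch, and assume that $p_*\propto e^{-k\mathcal L}$ is a probability density. Write $h(p)$ for differential entropy. The state cost in [1, Sec. 6] is the free energy $k\,\mathbb E_p\mathcal L-h(p)$. Subtracting its minimum leaves
$$F(p)=D_{KL}(p\,\|\,p_*).$$

A *path* is a family of densities $p_t$ for which $\psi_t=\sqrt{p_t}$ is locally absolutely continuous in $L^2$. Its Fisher–Rao speed is $|\dot p_t|=2\|\dot\psi_t\|_2$, and its cost is
$$J=\int_0^\infty\Big(\frac1{2\eta}|\dot p_t|^2+F(p_t)\Big)e^{-\gamma t}\,dt. \tag{1}$$
For independent Gaussians $\mathcal N(\mu_i,v_i)$, the first term equals $\eta^{-1}\sum_i[\dot\mu_i^2/(2v_i)+\dot v_i^2/(4v_i^2)]$, as in [1].

We set $\eta=1$. The general case follows by replacing $\gamma$ with $\gamma/\sqrt\eta$ and dividing costs by $\sqrt\eta$. The discount rate $\gamma\ge0$ is fixed in all limits.

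**The size of a task switch.** The learner starts from a density $p_0$ with $K=F(p_0)<\infty$. We use the truncated log-likelihood ratio
$$\ell(\theta)=\max\Big\{0,\ \log\frac{p_0(\theta)}{p_*(\theta)}\Big\},$$
which measures how obsolete a weight vector has become.

**Classes of learners.** Let $J_{\rm all}$ be the infimum of (1) over all paths from $p_0$. Let $J_{\rm lc}$ and $J_{\rm Gauss}$ be the infima over paths of log-concave densities and of Gaussians with arbitrary covariance. For Gaussian $p_0$ we have $J_{\rm all}\le J_{\rm lc}\le J_{\rm Gauss}$, and the learner of [1] pays at least $J_{\rm Gauss}$.

## 3 One formula gives the optimal cost, up to a logarithmic term

**A reset pays the square root of the free energy.** Keep the old weights until a random time with survival function $\operatorname{sech}^2(rt)$, where $r=\sqrt{K/2}$, and then redraw them from $p_*$. The resulting path is
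$$p_t=\operatorname{sech}^2(rt)\,p_0+\tanh^2(rt)\,p_* . \tag{2}$$
It costs at most $\sqrt{8K}$, regardless of any barriers in the landscape (Appendix A).

**The general optimum.** When the old weights are obsolete to different degrees, the learner can also move probability among them. For a nonnegative random variable $a$, define
$$V[a]=-\frac{\sqrt8}{\pi}\int_0^\infty\log\mathbb E\Big[\frac{\omega^2}{\omega^2+a}\Big]\,d\omega . \tag{3}$$
This functional is increasing in $a$. Jensen's inequality gives $V[a]\le\sqrt{8\,\mathbb Ea}$, with equality exactly when $a$ is constant.

**Theorem 1.** *Let $V=V[\ell(\theta)]$ with $\theta\sim p_0$. There is an absolute constant $C$ such that, for every dimension, loss and initial density as in Sec. 2,*
$$V-8(1+\gamma)\log(1+V)-1\ \le\ J_{\rm all}\ \le\ \min\Big\{V+C\sqrt{\log(K+2)},\ \sqrt{8K}\Big\}.$$

Since $V\le\sqrt{8(K+1)}$, the error is $O(\log(K+2))$. No convexity or smoothness is assumed. To this accuracy, the landscape matters only through the distribution of the scalar $\ell$.

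**The associated learning rule.** Group the weight vectors into finitely many levels $a_i$ of $\ell$, with probabilities $w_i$, and add a small component $p_*$ at level zero. The main stage of our construction follows
$$\dot w_i=-w_if_i,\qquad f_i=\frac{\sqrt8}{\pi}\int_0^\infty\Big(1-\frac{(\omega^2+a_i)^{-1}}{\sum_jw_j(\omega^2+a_j)^{-1}}\Big)d\omega . \tag{4}$$
This is natural gradient descent on (3). It reweights fixed components and never translates them.

## 4 Near-optimal learners reset when the old weights are uniformly obsolete

For a large shift of a Gaussian, or a change affecting many independent weights alike, $\ell$ concentrates around $K$. In this regime the time course (2) is forced.

**Theorem 2.** *Consider a sequence of problems in which $K\to\infty$ and $\ell/K\to1$ in $p_0$-probability. The loss and dimension may vary along the sequence. Then $J_{\rm all}=(1+o(1))\sqrt{8K}$.*

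*For any paths of cost $(1+o(1))\sqrt{8K}$, there are numbers $S\to\infty$ and densities $q$, with $F(q)=o(K)$ and $\int\sqrt{p_0q}\to0$, such that*
$$\sup_{0\le t\le S/r}\big\|p_t-\operatorname{sech}^2(rt)\,p_0-\tanh^2(rt)\,q\big\|_1\to0,\qquad r=\sqrt{K/2}. \tag{5}$$
*Conversely, any densities $q$ with $F(q)=o(K)$ occur in (5) for some paths of cost $(1+o(1))\sqrt{8K}$.*

**Interpretation.** During the transition, the old distribution keeps its shape and loses mass to a single, nearly disjoint distribution. These are the marginals of a reset with hazard rate $\sqrt{2K}\tanh(rt)$. The reset need not land on the new solution. A task-independent initialization serves equally well, provided its excess free energy is $o(K)$.

## 5 Independent noise gains almost nothing from a diffuse shift

**A moving minimum.** Suppose that a quadratic loss is translated while the learner is at equilibrium. After an affine change of coordinates,
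$$p_0=\mathcal N(\mu,I),\qquad p_*=\mathcal N(0,I),\qquad \Delta=\|\mu\|,\qquad K=\Delta^2/2 . \tag{6}$$
This change preserves (1), Gaussianity and log-concavity. When the Hessian is diagonal, it also preserves independence of the weights.

A learner that injects no noise keeps its covariance fixed and faces the quadratic problem solved in [1, Sec. 3]. Its mean decays at rate $\rho=\sqrt{1+\gamma^2/4}-\gamma/2$, and it pays $J_{\rm fix}=\rho\Delta^2/2$.

**Theorem 3.** *In (6), partition the weights into blocks, and let $\Delta_j$ be the norm of $\mu$ on block $j$. Let $J_{\rm ind}$ be the optimal cost among paths under which the blocks are independent, with arbitrary distributions inside each block. Then*
$$\sum_j\frac{\rho\,\Delta_j^2}{2(1+\Delta_j)}\ \le\ J_{\rm ind}\ \le\ \sum_j\min\Big\{\frac{\rho\,\Delta_j^2}{2},\ 2\Delta_j\Big\}.$$

**The scale of coordination matters.** For single weights, Theorem 3 gives $J_{\rm ind}\ge J_{\rm fix}/(1+\max_i|\mu_i|)$. If all the $\mu_i$ are small, no independent mechanism saves more than a small fraction of the cost. This includes resetting individual weights. If instead each weight shifts by one standard deviation and the blocks have size $n$, the optimal cost has order $D/\sqrt n$.

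## 6 Log-concave noise is limited by how fast entropy can change

**A speed limit.** Every log-concave density on $\mathbb R^d$ satisfies $\operatorname{Var}_p(\log p)\le d$ [4], and Gaussians give $d/2$. As we verify in Appendix E, it follows that
$$\Big|\frac{d}{dt}h(p_t)\Big|\le b\sqrt d\,|\dot p_t|,\qquad b=\begin{cases}1&\text{for log-concave paths,}\\ 1/\sqrt2&\text{for Gaussian paths.}\end{cases} \tag{7}$$

This determines the leading cost of a moving minimum. It also determines the cost of a change in curvature, the other kind of task switch discussed in [1]. To state the latter, put $\varphi(y)=\frac12(e^{2y}-1)-y$ and
$$I_b(\sigma)=\inf_{y_0=\log\sigma}\int_0^\infty\Big(\frac{\dot y_t^2}{2b^2}+\varphi(y_t)\Big)e^{-\gamma t}dt .$$
This is positive for $\sigma\ne1$. For $\gamma=0$ it equals $c_\sigma/b$, where $c_\sigma=\big|\int_0^{\log\sigma}\sqrt{2\varphi(y)}\,dy\big|$.

**Theorem 4.**

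*(a) In (6), as $\Delta\to\infty$ and uniformly in $D$,*
$$J_{\rm Gauss}=\sqrt2\,\Delta\log\Delta+O(\Delta),\qquad J_{\rm lc}=\Delta\log\Delta+O(\Delta),\qquad J_{\rm all}=(2+o(1))\Delta .$$

*(b) Let $p_0=\mathcal N(0,\sigma^2I)$ and $p_*=\mathcal N(0,I)$. Then $J_{\rm Gauss}=D\,I_{1/\sqrt2}(\sigma)$ and $J_{\rm lc}\ge D\,I_1(\sigma)$. For fixed $\sigma\neq1$ and $D\to\infty$,*
$$J_{\rm lc}=(1+o(1))\,D\,I_1(\sigma),\qquad J_{\rm all}=(1+o(1))\sqrt{8D\,\varphi(\log\sigma)} .$$

In (a), the log-concave optimum is attained to leading order by Laplace noise along the shift. In (b), it is attained by a density that decays exponentially in $\|\theta\|$. Table 1 collects the results.

| Learner | Minimum moves, $\Delta\to\infty$ | Curvature changes, $D\to\infty$ |
|---|---|---|
| Fixed covariance | $\Delta^2/2$ | – |
| Independent weights, with $\max_i\lvert\mu_i\rvert\to0$ | $\Delta^2/2$ | – |
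| Gaussian, any covariance | $\sqrt2\,\Delta\log\Delta$ | $\sqrt2\,c_\sigma D$ |
| Log-concave | $\Delta\log\Delta$ | $c_\sigma D$ |
| Unrestricted | $2\Delta$ | $\sqrt{8D\,\varphi(\log\sigma)}$ |

*Table 1: Leading-order optimal costs for quadratic losses and $\gamma=0$.*

**Other task switches.** Two less precise bounds hold more broadly. Let $C_D$ be the smallest constant such that $\operatorname{Var}_pf\le C_D\,\mathbb E_p\|\nabla f\|^2$ for all smooth $f$ and all isotropic log-concave $p$ on $\mathbb R^D$. Klartag [5] proved that $C_D=O(\log(D+1))$.

**Theorem 5.**

*(a) If $p_0$ and $p_*$ are any two Gaussians, then $J_{\rm Gauss}\le\sqrt{2C_D}\,J_{\rm lc}$.*

*(b) Let $\gamma>0$, let $p_0$ be log-concave, and let $\mathcal L$ be bounded below, but not necessarily convex. Then*
$$J_{\rm lc}\ \ge\ \frac K\gamma-\frac k\gamma\,\mathbb E_{p_0}[\mathcal L-\inf\mathcal L]-\frac D{2\gamma^3}.$$

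Part (b) is a form of plasticity loss. A learner that never moves pays $K/\gamma$. Fix the loss, and let the initial variance collapse while the expected loss stays bounded, so that $K\to\infty$. Every log-concave learner then saves at most a bounded amount relative to never moving, whereas a reset reduces the entire cost to at most $\sqrt{8K}$.

## 7 Discussion

The objective of [1] supports resetting more directly than its Gaussian version reveals: under the hypotheses of Theorem 2, near-optimal learners must reset in distribution. It does not support treating noise mechanisms as interchangeable. For a large, diffuse shift of a quadratic loss, independent noise saves a vanishing fraction of the cost, correlated noise saves almost a factor $\Delta$, and resetting removes the remaining logarithm.

**Connection to physics.** With $\ell$ held fixed, $\sqrt{p_t}$ is a particle on a sphere in a quadratic potential. This is Neumann's integrable system [6, 7], whose homoclinic orbits were studied by Devaney [8]. Formula (3) is a form of the action along those orbits, and the numbers $u_j$ in Appendix A are the classical separating coordinates. We claim no novelty for this integrability. Our contribution in Theorem 1 is to show that it controls the problem with entropy and discounting, uniformly over landscapes. The completion of the square in Appendix C is the device used by Bogomolny [9].

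**Related work.** The closest antecedent we know is Gelman and Meng's analysis of path sampling [10]. They showed that widening a Gaussian shortens the information-geometric path between distant means, and that unrestricted paths are shorter still. Our Gaussian construction uses their idea. Their criterion has no free-energy term, and they do not treat the log-concave class. A geometric view of adaptation costs also appears in recent work on curricula [11].

Objective (1) is a weighted energy-dissipation functional. Rossi et al. [12] study such functionals in metric spaces and recover gradient flows as the horizon shrinks. Here the corresponding gradient flow is the birth–death dynamics used to cross barriers in sampling [13]. These works concern convergence, rather than the value of (1) or the cost of restricting the distribution.

Bounds on rates of change in terms of Fisher information are well established [14, 15]. We obtain (7) by combining that principle with the variance bound in [4], which those authors attribute to Nguyen and to Wang.

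**Limitations.** The planner knows the new loss, and (1) does not charge for computation or sampling. Our constructions are therefore not efficient algorithms, although the lower bounds also apply to less informed learners. The objective sees only the distribution at each time, so Theorem 2 does not identify a unique stochastic process. Finally, the sharp constants for restricted learners concern two families of quadratic task switches, and we make no empirical claims about neural networks.

## A Basic estimates and the exactly solvable problem

### A.1 Standard facts

**Data processing.** A fixed Markov kernel does not increase $\|\sqrt p-\sqrt q\|_2$, so it does not increase speed. This covers marginalizing, binning, and mixing fixed densities with time-dependent weights. A vector $w$ of positive weights has squared speed $\sum_i\dot w_i^2/w_i$.

**Cramér–Rao.** For bounded $f$, we have $\frac d{dt}\mathbb E_{p_t}f=2\langle(f-\mathbb E_{p_t}f)\psi_t,\dot\psi_t\rangle$. Hence
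$$\Big|\frac d{dt}\mathbb E_{p_t}f\Big|\le\sqrt{\operatorname{Var}_{p_t}f}\ |\dot p_t|. \tag{8}$$

**Gibbs variational inequality.** Since $e^\ell\le1+p_0/p_*$, every density $p$ satisfies
$$\mathbb E_p\ell\le F(p)+\log\mathbb E_{p_*}e^\ell\le F(p)+\log2 . \tag{9}$$

**The cost of a reset.** The weights in (2) have speed $2r\operatorname{sech}(rt)$, so $\frac12|\dot p_t|^2\le K\operatorname{sech}^2(rt)$. Convexity gives $F(p_t)\le K\operatorname{sech}^2(rt)$. The total cost is thus at most $2K/r=\sqrt{8K}$.

### A.2 The Hamilton–Jacobi identity

Fix levels $a_1,\dots,a_n\ge0$. For a probability vector $w$, let $V(w)$ be the value of (3) and let $\bar a=\sum_iw_ia_i$. Define $G(x)=\sum_iw_i/(x+a_i)$.

**Lemma 6.** *The function $V$ is continuous on the simplex. In its interior, the $f_i$ of (4) are locally Lipschitz, $dV=\sum_if_i\,dw_i$, and*
$$\sum_iw_if_i=0,\qquad f_i\le\sqrt{2a_i},\qquad \sum_iw_if_i^2=2\Big(\bar a-\frac1{G(0)}\Big),$$
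*where $1/G(0)=0$ if some level is zero.*

*Proof.* The function $-\log(\omega^2G(\omega^2))$ lies between $0$ and the integrable function $\log(1+\max_ia_i/\omega^2)$. This gives continuity.

Locally in the interior, the integrand in (4) and its derivatives along the simplex are bounded, and are $O(\omega^{-2})$ at infinity. We may therefore differentiate under the integral, using $\sum_i dw_i=0$. The weighted sum of the integrands in (4) vanishes. Since $xG(x)\le1$, the $i$th integrand is at most $a_i/(\omega^2+a_i)$, which gives $f_i\le\sqrt{2a_i}$.

For the last identity, partial fractions give
$$\sum_iw_i\Big(1-\frac1{(x+a_i)G(x)}\Big)\Big(1-\frac1{(y+a_i)G(y)}\Big)=\frac{1/G(y)-1/G(x)}{y-x}-1 . \tag{10}$$
The function $G$ has one simple zero $-u_j<0$ between each pair of consecutive poles, and no others by a degree count. Also $1/G(x)=x+\bar a+O(1/x)$ at infinity. Hence, for some constants $c_j$,
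$$\frac1{G(x)}=x+\bar a-\sum_j\frac{c_j}{x+u_j}.$$
The right side of (10) is then $\sum_jc_j/[(x+u_j)(y+u_j)]$. Set $x=\omega^2$ and $y=\omega'^2$, and integrate over both variables:
$$\sum_iw_if_i^2=\frac8{\pi^2}\sum_jc_j\frac{\pi^2}{4u_j}=2\sum_j\frac{c_j}{u_j}=2\Big(\bar a-\frac1{G(0)}\Big).\qquad\square$$

Now let $a(\theta)\ge0$ take finitely many values. Along any path, let $w_t$ be the law of $a$ under $p_t$, and put $v_t=V(w_t)$ and $A_t=\mathbb E_{p_t}a$. Then $v_t$ is locally absolutely continuous, with
$$|\dot v_t|\le\sqrt{2A_t}\,|\dot p_t|,\qquad v_t^2\le8A_t . \tag{11}$$
The second bound is Jensen's inequality. In the interior of the simplex, the first follows from Lemma 6, Cauchy–Schwarz and data processing. In general, apply it to $(1-\epsilon)w_t+\epsilon\mathbf 1/n$, integrate over a time interval, and let $\epsilon\to0$.

## B Deriving the unrestricted optimum: proof of Theorem 1

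### B.1 Lower bound

Take a finitely valued $a$ with $0\le a\le\ell$. Put $g=1+\gamma$, $B=8g$ and
$$W(v)=v-B\log(1+v/B),\qquad W'(v)=\frac v{v+B}\in[0,1).$$
By convexity, $W(v)\le vW'(v)=v^2/(v+B)$. The two bounds in (11) give
$$gW(v_t)\le(1-W'(v_t))A_t,\qquad -W'(v_t)\dot v_t\le\tfrac12|\dot p_t|^2+W'(v_t)^2A_t .$$
Adding them and using (9), we obtain
$$-\frac d{dt}\big[e^{-gt}W(v_t)\big]\le e^{-gt}\Big(\tfrac12|\dot p_t|^2+F(p_t)+\log2\Big).$$
Since $v_t$ is bounded and $g\ge\max(1,\gamma)$, integration yields $W(v_0)\le J+1$. Let $a$ increase to $\ell$. Monotone convergence gives $v_0\to V$, and $W(V)\ge V-B\log(1+V)$ finishes the lower bound.

### B.2 Upper bound

We may drop the discount, since this only increases the cost. Let $n=\lceil K\rceil+2$, $E_j=\{j\le\ell<j+1\}$ and $m_j=p_0(E_j)$.

Keep the indices with $0\le j<n^2$ and $m_j\ge n^{-3}$. By (9) and Markov's inequality, the remaining bins have total mass at most $2/n$. For kept indices, put $\nu_j=p_0(\cdot\mid E_j)$ and $w_j=(1-1/n)m_j$. Then
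$$p_0=\sum_jw_j\nu_j+\delta\nu,\qquad 1/n\le\delta\le3/n,$$
for some density $\nu$. The path has three stages.

**Seeding.** Replace $\nu$ by $\cos^2\!\alpha\,\nu+\sin^2\!\alpha\,p_*$, and raise $\alpha$ uniformly from $0$ to $\pi/2$ in time $1/n$. The speed is at most $\pi n\sqrt\delta=O(\sqrt n)$. Every density visited is at most $p_0+p_*\le2e^\ell p_*$, so (9) gives
$$F\le\log2+\mathbb E_{p_0}\ell+\mathbb E_{p_*}\ell\le K+3\log 2.$$
This stage costs $O(1)$.

**Reweighting.** Assign level $j$ to $\nu_j$ and level $0$ to $p_*$, which now has weight $\delta>0$. The resulting law of levels is stochastically dominated by the law of $\ell$, so $V(w)\le V$.

Evolve the weights by (4). Since $\dot w_i\ge-\sqrt{2a_i}\,w_i$, the solution stays in the interior of the simplex for all time. By Lemma 6, its squared speed is $2\bar a$, and $\frac d{dt}V(w)=-2\bar a$.

Put $\Lambda=1+3\log n$. Since $\nu_j\le n^3e^{j+1}p_*$, we have $F(\nu_j)\le j+\Lambda$. By convexity, the mixture has $F\le\bar a+\Lambda$. Running this stage for time $T$ therefore costs at most
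$$\int_0^T(2\bar a+\Lambda)\,dt\le V+\Lambda T.$$

**Finishing.** We have $\frac d{dt}V(w)\le-V(w)^2/4$, so $V(w)\le4/t$ at time $t$ of the second stage. With $\tau=\Lambda^{-1/2}$, it follows that $\int_\tau^{2\tau}2\bar a\,dt\le4/\tau$. Some $T\le2\tau$ thus has $\bar a\le2\Lambda$, and hence $F\le3\Lambda$. From there, a reset to $p_*$ costs at most $\sqrt{24\Lambda}$.

The total is at most $V+O(\sqrt\Lambda)$. The bound $\sqrt{8K}$ was proved in Appendix A.1. $\square$

## C Deriving the necessity of resets: proof of Theorem 2

**The optimal cost.** A change of variable gives $V[\ell]=\sqrt K\,V[\ell/K]$. By Fatou's lemma, $\liminf V[\ell/K]\ge V[1]=\sqrt8$. Theorem 1 now gives $J_{\rm all}=(1+o(1))\sqrt{8K}$.

**Reduction to one angle.** Index a near-optimal path by $s=rt$, use primes for $d/ds$, and put $\Xi_s=F(p_s)/K$. The hypothesis becomes
$$\int_0^\infty\big(\|\psi_s'\|^2+\Xi_s\big)e^{-\gamma s/r}ds\le2+o(1). \tag{12}$$

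Choose $\epsilon\to0$ so that $E=\{\ell\ge(1-\epsilon)K\}$ has $p_0(E)\to1$. Define $\alpha_s\in[0,\pi/2]$ by $\cos^2\alpha_s=p_s(E)$. Data processing and (9) give
$$\alpha_0\to0,\qquad|\alpha_s'|\le\|\psi_s'\|,\qquad\cos^2\alpha_s\le\Xi_s+\epsilon+1/K .$$

Let $U\to\infty$ so slowly that $U(\epsilon+1/r)\to0$. By (12), some $U_1\in[U/2,U]$ has $\Xi_{U_1}\to0$, and hence $\alpha_{U_1}\to\pi/2$. Moreover,
$$\begin{aligned}2+o(1)&\ge\int_0^{U_1}\big(\|\psi'\|^2+\cos^2\alpha\big)ds\\&=\int_0^{U_1}\big(\|\psi'\|^2-\alpha'^2\big)ds+\int_0^{U_1}(\alpha'-\cos\alpha)^2ds+2(\sin\alpha_{U_1}-\sin\alpha_0).\end{aligned}$$
The last term tends to $2$, so both integrals on the second line tend to zero.

Let $\beta$ solve $\beta'=\cos\beta$ with $\beta_0=0$, so that $\cos\beta_s=\operatorname{sech}s$ and $\sin\beta_s=\tanh s$. By Grönwall's inequality, $\alpha\to\beta$ uniformly on each fixed interval. Since $(\|\psi'\|-|\alpha'|)^2\le\|\psi'\|^2-\alpha'^2$, we also get $\|\psi'\|\to\beta'$ in $L^1$ on each fixed interval.

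By a diagonal argument, this $L^1$ convergence holds on $[0,U_2]$ for some $U_2\to\infty$ with $U_2\le U_1$. Use (12) again to choose $S\in[U_2/2,U_2]$ with $\Xi_S\to0$, and set $q=p_S$.

**The path is nearly a great circle.** We have $F(q)=o(K)$ and
$$0\le\langle\psi_0,\psi_S\rangle\le\sqrt{q(E)}+\sqrt{p_0(E^c)}\to0 .$$
The angle between two points of a curve on the unit sphere is at most the length of the curve between them. Thus, uniformly for $s\le S$,
$$\angle(\psi_0,\psi_s)\le\beta_s+o(1),\qquad\angle(\psi_s,\psi_S)\le\pi/2-\beta_s+o(1).$$
The vector $\chi_s=\cos\beta_s\,\psi_0+\sin\beta_s\,\psi_S$ therefore has norm $1+o(1)$ and satisfies $\langle\psi_s,\chi_s\rangle\ge1-o(1)$. Hence $\|\psi_s-\chi_s\|_2\to0$ uniformly. Squaring gives (5), since the cross term $\psi_0\psi_S$ vanishes in $L^1$.

**The converse.** Given $q$ with $F(q)=o(K)$, choose $S\to\infty$ with $SF(q)=o(K)$. Follow the mixture in (5) until time $S/r$, then reset to $p_*$. As in Appendix A.1, the cost is at most
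$$\sqrt{8K}+\frac{SF(q)}r+\sqrt{8\big(K\operatorname{sech}^2S+F(q)\big)}=(1+o(1))\sqrt{8K}.\qquad\square$$

## D Deriving the cost of independence: proof of Theorem 3

For product densities, $F$ is additive and $\langle\psi_s,\psi_t\rangle=1-\frac12\|\psi_s-\psi_t\|^2$ is multiplicative. Squared speeds therefore add, and $J_{\rm ind}$ is the sum of the unrestricted optima of the blocks. The upper bound follows by either translating or resetting each block.

For the lower bound, consider one block with shift $\delta e$, where $\|e\|=1$, and a path of finite cost. Let $f$ be $e\cdot\theta$ clipped to $[-B,B]$. It is 1-Lipschitz, with $\mathbb E_{p_*}f=0$ and $\mathbb E_{p_*}f^2\le1$.

Talagrand's inequality [16] states that $W_2(p,\mathcal N(0,I))\le\sqrt{2F(p)}$, where $W_2$ is the quadratic Wasserstein distance. It implies
$$|\mathbb E_pf|\le\sqrt{2F(p)},\qquad\sqrt{\operatorname{Var}_pf}\le1+\sqrt{2F(p)} .$$
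Let $z_t=\min\{|\mathbb E_{p_t}f|,\delta\}$. Using (8), $\rho^2+\gamma\rho=1$ and $\rho\le1$, we find
$$\begin{aligned}-e^{\gamma t}\frac d{dt}\Big[e^{-\gamma t}\frac{\rho z^2}2\Big]&\le\frac{\gamma\rho z^2}2+\rho z|\dot p|+\delta\sqrt{2F}\,|\dot p|\\&\le\frac{z^2+|\dot p|^2}2+\delta\Big(\frac{|\dot p|^2}2+F\Big)\le(1+\delta)\Big(\frac{|\dot p|^2}2+F\Big).\end{aligned}$$
Finite cost forces $\liminf_{t\to\infty} e^{-\gamma t}z_t^2=0$, so integration gives $\rho z_0^2/2\le(1+\delta)J$. Finally, $z_0\to\delta$ as $B\to\infty$. $\square$

## E Deriving the cost of log-concavity

### E.1 The entropy speed limit

We use three facts about log-concave densities.

- If they converge in $L^1$ to a density, their means and covariances converge [17].
- The isotropic ones on $\mathbb R^d$ have a common upper bound $C e^{-c\|\theta\|}$, with constants depending only on $d$ [18].
- An isotropic one on $\mathbb R$ is bounded by $1$ [19, Lemma 5.5]. Since $h(p)\ge-\log\|p\|_\infty$, a one-dimensional log-concave density has standard deviation at most $e^{h(p)}$.

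By the first two facts, the densities of a log-concave path have a common exponential upper bound on each compact time interval.

For a constant $c$, let $\chi(u)=-u^2(\log u^2+c)$. Then
$$h(p_s)-h(p_t)=\Big\langle\int_0^1\chi'\big(\psi_t+\lambda(\psi_s-\psi_t)\big)d\lambda,\ \psi_s-\psi_t\Big\rangle .$$
On bounded ranges, $|\chi'(u)|=O(\sqrt u)$. The exponential bound thus makes the first factor bounded in $L^2$, so $h(p_t)$ is locally absolutely continuous. By dominated convergence along subsequences, this factor tends to $\chi'(\psi_t)$ in $L^2$ as $s\to t$.

Choosing $c=h(p_t)-1$ gives $\|\chi'(\psi_t)\|_2=2\sqrt{\operatorname{Var}_{p_t}\log p_t}$. This proves (7). The same exponential bound extends (8) to all polynomials $f$, at every time where $\psi_t$ is differentiable.

### E.2 A moving minimum: proof of Theorem 4(a)

Under $p_0$ we have $\log(p_0/p_*)=K+\Delta Z$, with $Z$ standard normal. Theorem 2 therefore gives $J_{\rm all}$.

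**Lower bounds.** The marginal of $p_t$ along $\mu/\Delta$ is log-concave, and it is Gaussian if $p_t$ is. Let $m_t$ be its mean, and let $s(t)=\int_0^t|\dot p|$.

By data processing and (7) with $d=1$, the standard deviation of this marginal is at most $\sqrt{2\pi e}\,e^{bs(t)}$. Integrating (8) and using $\sqrt{2\pi e}/b\le6$, we get
$$m_t\ge\Delta-6e^{bs(t)}.$$
Talagrand's inequality gives $F(p_t)\ge m_t^2/2$.

Let $T$ be the first time at which $s(t)=s_1:=b^{-1}\log(\Delta/12)$. Before $T$ we have $F\ge\Delta^2/8$. We may assume $J\le2\Delta\log\Delta$, since otherwise there is nothing to prove. Then $\int_0^Te^{-\gamma t}dt\le16\Delta^{-1}\log\Delta$. For large $\Delta$, this makes $T$ finite and gives $e^{-\gamma T}\ge1-16\gamma\Delta^{-1}\log\Delta$.

Since $\frac12|\dot p|^2+F\ge\sqrt{2F}\,|\dot p|$,
$$J\ge e^{-\gamma T}\int_0^{s_1}(\Delta-6e^{bs})\,ds\ge b^{-1}\Delta\log\Delta-O(\Delta).$$

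**Upper bounds.** Leave the directions orthogonal to $\mu$ standard normal. Along $\mu$, use the Gaussian family ($b=1/\sqrt2$) or the Laplace family ($b=1$), with location $m$ and scale $\sigma\ge1$. In both families,
$$ds^2=\frac{dm^2+b^{-2}d\sigma^2}{\sigma^2},\qquad\sqrt{2F}\le U:=|m|+C\sigma .$$
Traversing a curve at speed $U$ costs at most $\int U\,ds$. Use three segments:

1. Raise $\sigma$ from $1$ to $\Delta$ at $m=\Delta$. This costs at most $b^{-1}\Delta\log\Delta+O(\Delta)$.
2. Move $m$ from $\Delta$ to $0$. The length is $1$, so the cost is $O(\Delta)$.
3. Lower $\sigma$ to $1$. This costs $O(\Delta)$.

The Laplace path must also change shape at its two ends. Use the log-concave densities proportional to $\exp[-(1-u)(x-m)^2/2-u|x-m|]$, for $0\le u\le1$. They have bounded speed in $u$ and $F\le m^2/2+O(1)$. Each change can thus be made in time $1/\Delta$ at cost $O(\Delta)$. $\square$

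### E.3 A change of curvature: proof of Theorem 4(b)

Here $K=D\varphi(\log\sigma)$, and $\log(p_0/p_*)$ is a sum of $D$ independent, identically distributed terms. The law of large numbers and Theorem 2 give $J_{\rm all}$.

**Lower bounds.** Put $y_t=[h(p_t)-h(p_*)]/D$. Isotropic Gaussians maximize entropy at a given second moment, so $\mathbb E_{p_t}\|\theta\|^2\ge De^{2y_t}$. Hence
$$F(p_t)=\tfrac12\big(\mathbb E_{p_t}\|\theta\|^2-D\big)-Dy_t\ge D\varphi(y_t).$$
By (7), $|\dot p_t|^2\ge D\dot y_t^2/b^2$. Thus $J\ge D\,I_b(\sigma)$. For $b=1/\sqrt2$, the paths $\mathcal N(0,e^{2y_t}I)$ give equality in both estimates.

**A matching log-concave path.** Let $Q=\frac12(\|\theta\|-\sqrt D)^2$. For $0\le u\le1$, define the log-concave densities
$$q_u\propto p_*e^{uQ}\propto\exp\big[-(1-u)\|\theta\|^2/2-u\sqrt D\,\|\theta\|\big].$$
Under $q_1$, the variable $\sqrt D\|\theta\|$ has the Gamma$(D,1)$ law, so $\mathbb E_{q_1}Q^2\le9/4$. The moment $\mathbb E_{q_u}Q^2$ increases with $u$, since its derivative is $\operatorname{Cov}_{q_u}(Q^2,Q)\ge0$.

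It follows that $q_u$ has speed $\sqrt{\operatorname{Var}_{q_u}Q}\le3/2$ in $u$, that $F(q_u)\le\mathbb E_{q_u}Q\le3/2$, and that $\mathbb E_{q_u}\|\theta\|^2=D+O(\sqrt D)$. For bounded $y$, the dilation of $q_u$ by $e^y$ therefore has
$$F=F(q_u)-Dy+\tfrac12(e^{2y}-1)\,\mathbb E_{q_u}\|\theta\|^2=D\varphi(y)+O(\sqrt D).$$
Dilating $q_1$ has squared speed exactly $D\dot y^2$, because the score is a centered Gamma$(D,1)$ variable.

Fix $\epsilon>0$, and choose a scalar path $y$ within $\epsilon$ of $I_1(\sigma)$ that reaches $0$ in finite time. To see that one exists, clip a nearly optimal path to the interval between $0$ and $\log\sigma$, where $y^2=O(\varphi(y))$. Then join it linearly to $0$ in unit time, starting when $e^{-\gamma t}\varphi(y_t)$ is small.

Now move $u$ from $0$ to $1$ at scale $\sigma$, dilate according to $y$, and move $u$ back to $0$. Allow time $D^{-1/2}$ for each change of $u$. The total cost is at most $D(I_1(\sigma)+\epsilon)+O_\epsilon(\sqrt D)$. Let $D\to\infty$ and then $\epsilon\to0$. $\square$

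### E.4 Other task switches: proof of Theorem 5

**(a)** Given a log-concave path, let $N_t=\mathcal N(m_t,\Sigma_t)$ have the same mean and covariance as $p_t$. Then $N_0=p_0$. Since $\log p_*$ is quadratic and Gaussians maximize entropy, $F(N_t)\le F(p_t)$.

At a time of differentiability, choose coordinates in which $m_t=0$ and $\Sigma_t=I$. Freeze the polynomial $f(\theta)=\dot m_t\cdot\theta+\frac12\theta^T\dot\Sigma_t\theta$. At that time,
$$\frac d{dt}\mathbb E_{p_t}f=\|\dot m_t\|^2+\tfrac12\operatorname{tr}\dot\Sigma_t^2=|\dot N_t|^2,\qquad\operatorname{Var}_{p_t}f\le C_D\,\mathbb E_{p_t}\|\nabla f\|^2\le2C_D|\dot N_t|^2 .$$
By (8), $|\dot N_t|\le\lambda|\dot p_t|$, where $\lambda=\sqrt{2C_D}\ge1$. The slowed path $N_{t/\lambda}$ costs
$$\lambda\int_0^\infty\Big(\frac{|\dot N_t|^2}{2\lambda^2}+F(N_t)\Big)e^{-\gamma\lambda t}dt\le\lambda J .$$

**(b)** Put $K'=K-k\,\mathbb E_{p_0}[\mathcal L-\inf\mathcal L]$. By the definition of $F$ and (7),
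$$F(p_t)\ge K'-[h(p_t)-h(p_0)]\ge K'-\sqrt D\int_0^t|\dot p_s|\,ds .$$
For a path of finite cost, exchanging the order of integration gives
$$J\ge\frac{K'}\gamma+\int_0^\infty\Big(\frac{|\dot p_t|^2}2-\frac{\sqrt D}\gamma|\dot p_t|\Big)e^{-\gamma t}dt\ge\frac{K'}\gamma-\frac D{2\gamma^3}.\qquad\square$$
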